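# The smallest prior near-ignorance model for Gaussian Processes with unknown mean and covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The near-ignorance model for Gaussian Process (GP) regression takes the base kernel as given, and depends on a set $\mathbb L$ of prior exponents whose size is left to the user. This paper shows that ignorance about the covariance determines $\mathbb L$. We consider $n$ observations of $d$ function values, with $p$ basis functions for the mean and a completely unknown $d\times d$ covariance. We find exactly how precise the inferences about the covariance can be under a set of proper priors that is invariant under affine transformations of the function values.

Every such set is at least as imprecise as one explicit conjugate model, in which $\mathbb L$ is the sum of the permutohedron of $(0,1,\dots,d-1)$ and the cube $[0,p]^d$. Conversely, invariant sets of proper priors reproduce all the inferences of this model to any accuracy. The model has no free constant. It learns as soon as $n\ge d+p$, a threshold that no invariant set can improve, and its imprecision vanishes if and only if $d(d+p-1)^2/n\to0$.

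In a test for the equality of two mean functions, its upper posterior tail probability is exactly the Hotelling $p$-value.

*Keywords:* Gaussian Process, prior near-ignorance, unknown covariance, invariance, imprecise probability, hypothesis testing.

## 1. Introduction

A prior near-ignorance model is a set of priors that is vacuous about some basic inferences and can nevertheless learn from data [1]. Following Benavoli and Zaffalon [2], one also requires it to respect the symmetries of the problem and to become precise in large samples. Mangili [3] brought this approach to regression with the Imprecise Gaussian Process (IGP), in which the coefficients $\boldsymbol w$ of the mean function receive all priors proportional to $\exp(\boldsymbol\ell^T\boldsymbol w)$, with $\boldsymbol\ell$ in a convex set $\mathbb L$.

Two problems remain. The first, identified in [3] as a main direction for further work, is that the IGP makes strong assumptions about the covariance. Decisions can be sensitive to these assumptions [4]. The second is that no principle fixes $\mathbb L$, so that an arbitrary prior is replaced by an arbitrary set. The same holds for the constants in the near-ignorance models of Pericchi and Walley [5] and Walley [6]. Translation invariance cannot settle the matter: the translates of a very wide Laplace density form an invariant set whose posterior imprecision is as small as we wish.

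In this work we show that the situation changes when the covariance is unknown too. Invariance then forces a positive imprecision, which we compute exactly. The priors involved again have the form $\exp(\boldsymbol\ell^T\boldsymbol w)$, where $\boldsymbol w$ now collects the logarithms of the successive conditional standard deviations of the $d$ function values, in an arbitrary basis. The exponent $\ell_i$ is the number of degrees of freedom lost by the $i$-th conditional variance. With $p$ basis functions, the set of exponents is

$$
\mathbb L=\Big\{\boldsymbol\ell\in\mathbb R^d:\ \ell_i=p\,t_i+\sum_{j\ne i}t_{ij},\quad t_i,t_{ij}\in[0,1],\quad t_{ij}+t_{ji}=1\Big\}. \tag{1}
$$

Thus each mean coefficient costs between zero and one degree of freedom. Each correlation costs one, which can be shared in any way between its two variables.

Our main result, Theorem 1, states that every invariant set of proper priors must allow for all these posteriors of the covariance, and that suitable invariant sets allow, in the limit, for nothing more. No conjugacy, smoothness or moment condition is imposed on the competing priors. For a single normal variable with unknown mean and variance, the model is exactly the range between the two priors of Jeffreys, $1/\sigma^2$ and $1/\sigma$.

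The closest earlier work concerns Haar priors. For a centered Gaussian vector with $d\ge2$, the invariant Jeffreys prior leads to a Dutch book [7, 8]. The right Haar priors of the triangular group avoid this, but depend on the order of the variables [8, 9]. Martin [10] shows that right Haar posteriors are inner approximations of an imprecise inferential model. These priors correspond to a single vertex of (1). To our knowledge, neither the necessity of the rest of the polytope nor its sufficiency was known. Our proofs adapt two classical results on spherical functions, due to Harish-Chandra [11] and to Helgason and Johnson [12]. We prove the versions we need by elementary arguments.

## 2. Gaussian Process with unknown covariance

Consider a $d\times n$ matrix of observations

$$
Y=WH^T+E,\qquad \operatorname{Cov}(E_{ai},E_{bj})=\Sigma_{ab}K_{ij}, \tag{2}
$$

where $E$ is a centered Gaussian matrix. The $n\times p$ matrix $H$, of rank $p\ge0$, and the positive definite matrix $K$ are known. The $d\times p$ matrix $W$ and the positive definite matrix $\Sigma$ are unknown. We write $N=d+p$, and $|\cdot|$ for the determinant of a matrix. The model covers two situations.

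- *Curves with an unknown kernel.* The columns of $Y$ are $n$ independent curves from a GP, observed at $d$ covariates. Then $K=I$ and $\Sigma$ is the kernel matrix, noise included. There are $p$ unknown mean functions, for instance one for each group of curves.
- *Regression with $d$ outputs* [13]. The columns of $Y$ are observed at $n$ covariates, $H$ contains the basis functions, $K$ is the base kernel matrix plus noise, and $\Sigma$ is the covariance between outputs. For $d=1$ this is the model of [3] with unknown overall amplitude.

Let $D=H^TK^{-1}H$, $\hat W=YK^{-1}HD^{-1}$ and $S=(Y-\hat WH^T)K^{-1}(Y-\hat WH^T)^T$. Up to a constant, the likelihood is

$$
L(W,\Sigma)=|\Sigma|^{-n/2}\exp\Big\{-\tfrac12\operatorname{tr}\Sigma^{-1}\big[S+(W-\hat W)D(W-\hat W)^T\big]\Big\}. \tag{3}
$$

The matrix $S$ is singular if $n<N$, and almost surely positive definite if $n\ge N$.

### 2.1. Invariant sets of priors

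For an invertible matrix $A$ and a $d\times p$ matrix $B$, the transformed data $AY+BH^T$ follow the same model, with parameters

$$
(A,B)\cdot(W,\Sigma)=(AW+B,\ A\Sigma A^T). \tag{4}
$$

If nothing is known about $W$ and $\Sigma$, the same prior model should apply before and after the transformation.

**Definition 1.** *An invariant set is a non-empty set $\mathcal M$ of countably additive probability distributions for $(W,\Sigma)$ that is closed under all maps (4).*

We call *inference* any measurable function $\gamma(W,\Sigma)$ bounded in absolute value by a multiple of $1+\operatorname{tr}\Sigma^{-1}$. This includes all indicators of events. The infimum and supremum of its posterior expectation over $\mathcal M$ are denoted by $\underline E_{\mathcal M}[\gamma]$ and $\overline E_{\mathcal M}[\gamma]$. If $S$ is singular, we discard the priors with infinite marginal likelihood and assume that some prior remains.

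Our results also apply to any set of proper priors whose posterior bounds transform according to (4), since such a set has the same bounds as the invariant set it generates.

**Proposition 1.** *Let $\mathcal M$ be an invariant set, and let $r_{ab}$, $a\neq b$, be the correlations of $\Sigma$.*

1. *The events $\{W_{aj}>t\}$, $\{\Sigma_{aa}>t\}$ with $t>0$, and $\{r_{ab}>t\}$ with $-1<t<1$, have prior lower probability 0 and upper probability 1.*
2. *If $n<N$, then for any data the events $\{r_{ab}>t\}$ remain vacuous a posteriori, and the events $\{\Sigma_{aa}>t\}$ keep upper probability 1.*

*Proof.* For the first two events use translations and rescalings. For the third, replace the coordinate $y_b$ by $\pm y_a+sy_b$ and let $s\to0$.

If $n<N$, there is $\mathbf v\ne0$ with $\mathbf v^T(Y-\hat WH^T)=0$. The maps with $A=I+\mathbf u\mathbf v^T$ and $B=(I-A)\hat W$ fix $Y$, so they preserve the set of posteriors. Take $\mathbf u=s\mathbf e_a$ or $\mathbf u=s(\mathbf e_a\pm\mathbf e_b)$ and let $s\to\infty$. For large $s$ the matrix $A$ is invertible. For every $\Sigma$, the transformed variance tends to infinity in the first case, and the transformed correlation tends to $\pm1$ in the second. □

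Hereafter we assume that $n\ge N$ and that $S$ is positive definite. Then $\gamma L$ is bounded, so all posterior expectations exist. The pair $(\hat W,S)$ also transforms as in (4). Hence the posteriors of an invariant set are the images under $(A,\hat W)$, where $AA^T=S$, of its posteriors for the *standard data* $\hat W=0$, $S=I$. In proofs it is enough to consider standard data.

### 2.2. A family of conjugate improper priors

Write $\Sigma^{-1}=R^TR$, where $R=R(\Sigma)$ is lower triangular with positive diagonal. Then $R_{ii}^{-2}$ is the conditional variance of coordinate $i$ given the preceding ones. We represent the parameters by the $N\times N$ matrix

$$
z=\begin{bmatrix}I_p&0\\ C&R\end{bmatrix}=\begin{bmatrix}I_p&0\\ W&R^{-1}\end{bmatrix}^{-1},\qquad C=-RW .
$$

These matrices form a group $\mathcal T$, on which $dz=dC\,dR$ denotes Lebesgue measure. If $A$ is lower triangular with positive diagonal, the map (4) is

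$$
z\mapsto zg^{-1},\qquad g=\begin{bmatrix}I_p&0\\ B&A\end{bmatrix}\in\mathcal T. \tag{5}
$$

By the QL factorization, every map (4) is a map (5) followed by a map $(U,0)$ with $U$ orthogonal. We call the latter a rotation. Rotations preserve the likelihood of the standard data.

For $\boldsymbol\ell\in\mathbb R^d$ consider the improper prior

$$
\nu_{\boldsymbol\ell}(dz)=\prod_{i=1}^dR_{ii}^{-\ell_i-1}\,dz .
$$

It has density $\exp(\boldsymbol\ell^T\boldsymbol w)$ in the variables $w_i=-\log R_{ii}$ and is flat in the other entries of $z$. Power priors of this kind are familiar in objective Bayesian analysis [9].

**Proposition 2.** *Let $\ell_i<n$ for all $i$. For standard data, the posterior $P_{\boldsymbol\ell}$ of $\nu_{\boldsymbol\ell}$ makes the entries of $R$ and the rows of $C$ independent, with*

$$
R_{ii}^2\sim\chi^2_{n-\ell_i},\qquad R_{ij}\sim\mathcal N(0,1)\ \ (j<i),\qquad C_{i\cdot}\sim\mathcal N(0,D^{-1}). \tag{6}
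$$

*For general data, the posteriors of the images of $\nu_{\boldsymbol\ell}$ under (4) are the distributions $P_{A,\boldsymbol\ell}$ obtained by applying $(A,\hat W)$ to $P_{\boldsymbol\ell}$, where $AA^T=S$.*

*Proof.* For standard data, $L=|z|^n\exp(-\frac12\|R\|_F^2-\frac12\operatorname{tr}CDC^T)$, which gives (6). A map (5) has constant Jacobian and multiplies each $R_{ii}$ by a constant, so it preserves $\nu_{\boldsymbol\ell}$ up to a factor. For standard data the posteriors are therefore the rotations of $P_{\boldsymbol\ell}$, and the general case follows. □

Under every $P_{A,\boldsymbol\ell}$, the conditional law of $W$ given $\Sigma$ is the same: it is Gaussian with mean $\hat W$ and covariances $\Sigma_{ab}(D^{-1})_{jk}$. Two choices of the exponents will be useful.

- For $\ell^J_i=d-i$, the matrix $R^TR$ is standard Wishart with $n$ degrees of freedom by the Bartlett decomposition [14], so $P_{\boldsymbol\ell^J}$ is rotation invariant.
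- For $\ell^H_i=p+i-1$, the prior is invariant under $z\mapsto gz$. It is the usual right Haar prior for the parameter $z^{-1}$.

## 3. The canonical imprecise GP model

**Definition 2.** *The canonical model is the set of all images under (4) of the priors $\nu_{\boldsymbol\ell}$, with $\boldsymbol\ell$ in the polytope $\mathbb L$ of (1). Its posteriors are the $P_{A,\boldsymbol\ell}$ with $AA^T=S$ and $\boldsymbol\ell\in\mathbb L$, and its posterior bounds are denoted by $\underline E_*$ and $\overline E_*$.*

The set $\mathbb L$ lies in $[0,N-1]^d$, so these posteriors exist. It is invariant under permutations and symmetric about its center $\boldsymbol\rho=(\rho,\dots,\rho)$, where $\rho=(N-1)/2$. Its support function is

$$
\max_{\boldsymbol\ell\in\mathbb L}\boldsymbol\ell^T\mathbf a=\sum_{i<j}\max(a_i,a_j)+p\sum_ia_i^+
=\boldsymbol\rho^T\mathbf a+\frac12\sum_{i<j}|a_i-a_j|+\frac p2\sum_i|a_i|. \tag{7}
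$$

Maximizing for generic $\mathbf a$ shows that its vertices are the permutations of

$$
\ell_i=i-1+p\,I_{\{i>d-m\}},\qquad m=0,\dots,d. \tag{8}
$$

### 3.1. Priors that cannot be avoided

We will recover $\nu_{\boldsymbol\ell}$ by averaging the images of an arbitrary proper prior. Whether the average is finite depends on the spherical function

$$
\varphi_{\boldsymbol\ell}(\Sigma)=\int\prod_{i=1}^dR_{ii}(U\Sigma U^T)^{\ell_i-i+1}\,dU,
$$

where $dU$ is the uniform distribution on orthogonal matrices. For $p=0$, the next result is the real case of the Helgason–Johnson theorem [12]. The symmetry used in its proof is due to Harish-Chandra [11].

**Proposition 3.** *If $\boldsymbol\ell\in\mathbb L$, then $\varphi_{\boldsymbol\ell}(\Sigma)\le|I+\Sigma^{-1}|^{p/2}$ for all $\Sigma$. If $\boldsymbol\ell\notin\mathbb L$, then $\varphi_{\boldsymbol\ell}(\Sigma)/|I+\Sigma^{-1}|^{p/2}$ is unbounded.*

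*Proof.* We first show that $\varphi_{\boldsymbol\ell}$ does not change when $\ell_i$ and $\ell_{i+1}$ are exchanged. Compose $U$ with a rotation by a uniform angle $\theta$ in the plane of coordinates $i,i+1$. This does not affect $R_{jj}$ for $j\ne i,i+1$. Before this last rotation, write the conditional covariance of the two coordinates given the preceding ones as $vV$, with $v>0$ and $|V|=1$. After it,

$$
R_{ii}^{-2}=vq,\qquad R_{i+1,i+1}^{-2}=v/q,\qquad q=\mathbf u^TV\mathbf u,\quad \mathbf u=(\cos\theta,\sin\theta)^T.
$$

The integrand is thus a factor symmetric in $\ell_i,\ell_{i+1}$ and free of $\theta$, times $q^{-(1+s)/2}$, where $s=\ell_i-\ell_{i+1}$. The unit vector $\mathbf u'=V^{1/2}\mathbf u/\sqrt q$ has an angle $\theta'$ with $d\theta'=d\theta/q$, and $\mathbf u'^TV^{-1}\mathbf u'=1/q$. Hence

$$
\int(\mathbf u^TV\mathbf u)^{-(1+s)/2}d\theta=\int(\mathbf u'^TV^{-1}\mathbf u')^{-(1-s)/2}d\theta' .
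$$

Since $V$ and $V^{-1}$ have the same eigenvalues, the integral is even in $s$. So $\varphi_{\boldsymbol\ell}$ is a symmetric function of $\boldsymbol\ell$.

It is also convex in $\boldsymbol\ell$, so it suffices to prove the upper bound at the points (8). There the integrand is $(\prod_{i>d-m}R_{ii}^2)^{p/2}$. The product $\prod_{i>d-m}R_{ii}^2$ is the trailing principal minor of order $m$ of $U\Sigma^{-1}U^T$. It is at most the sum of all principal minors, the empty one included, and this sum is $|I+\Sigma^{-1}|$.

Conversely, let $\Sigma^{-1}=\operatorname{diag}(e^{2a_1},\dots,e^{2a_d})$ with $a_1\le\dots\le a_d$. By the Cauchy–Binet formula, the same minor is a weighted average of the numbers $\exp(2\sum_{i\in J}a_i)$ over sets $J$ of size $m$. For $U$ in a fixed neighborhood of the identity, the largest of these numbers has weight at least $1/2$ for every $m$. There $\log R_{ii}=a_i+O(1)$, uniformly in $\mathbf a$, and so

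$$
\log\varphi_{\boldsymbol\ell}(\Sigma)\ge\sum_i(\ell_i-i+1)a_i-O(1),\qquad \log|I+\Sigma^{-1}|^{p/2}=p\sum_ia_i^++O(1).
$$

Suppose that the ratio is bounded. Multiplying $\mathbf a$ by a factor tending to infinity gives $\boldsymbol\ell^T\mathbf a\le\sum_i(i-1)a_i+p\sum_ia_i^+$, and the right side is (7). By symmetry the same holds for every permutation of $\boldsymbol\ell$. Therefore $\boldsymbol\ell^T\mathbf a$ is at most (7) for all $\mathbf a\in\mathbb R^d$, which means that $\boldsymbol\ell\in\mathbb L$. □

**Proposition 4.** *Let $\mathcal M$ be an invariant set and $AA^T=S$. Then*

$$
E_{P_{A,\boldsymbol\ell}}[\gamma]\le\overline E_{\mathcal M}[\gamma]
$$

*for every $\boldsymbol\ell\in\mathbb L$ and every inference $\gamma(\Sigma)$. For $\boldsymbol\ell=\boldsymbol\ell^H$ the inequality holds for every inference $\gamma(W,\Sigma)$.*

*Proof.* Take standard data. Since $\overline E_{\mathcal M}$ is then rotation invariant, it is enough to consider $P_{\boldsymbol\ell}$. Fix $\pi\in\mathcal M$ and let $t=\overline E_{\mathcal M}[\gamma]$, which we may assume finite.

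For each $d\times p$ matrix $B$, let $\mu_B$ be the marginal on $\Sigma$ of the non-zero finite measure

$$
\exp\big\{-\tfrac12\operatorname{tr}\Sigma^{-1}(W+B)D(W+B)^T\big\}\,\pi(dW,d\Sigma). \tag{9}
$$

For $\mathbf b\sim\mathcal N(0,I)$ and any fixed vector $\mathbf x$,

$$
E\,e^{-\frac12(\mathbf x+\mathbf b)^T\Sigma^{-1}(\mathbf x+\mathbf b)}=|I+\Sigma^{-1}|^{-1/2}e^{-\frac12\mathbf x^T(I+\Sigma)^{-1}\mathbf x}\le|I+\Sigma^{-1}|^{-1/2}.
$$

Let $BD^{1/2}$ have independent standard normal entries, and apply this bound to each of its $p$ columns. It follows that the expectation of $\int|I+\Sigma^{-1}|^{p/2}d\mu_B$ is at most 1. We fix a $B$ for which the integral is finite. By Proposition 3,

$$
0<\int\varphi_{\boldsymbol\ell}\,d\mu_B<\infty. \tag{10}
$$

For any invertible $G$, the image of $\pi$ under $(G,GB)$ belongs to $\mathcal M$, so its posterior expectation of $\gamma-t$ is at most zero. The trace in (9) does not change when $(W+B,\Sigma)$ is replaced by $(G(W+B),G\Sigma G^T)$. Thus

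$$
\int F\big(R(G\Sigma G^T)\big)\,\mu_B(d\Sigma)\le0,\qquad F(R)=\big[\gamma((R^TR)^{-1})-t\big]\,|R|^ne^{-\frac12\|R\|_F^2}. \tag{11}
$$

Take $G=T^{-1}U$, with $U$ orthogonal and $T$ lower triangular with positive diagonal, so that $R(G\Sigma G^T)=R(U\Sigma U^T)\,T$. Let $\lambda(dT)=\prod_iT_{ii}^{-\ell_i-1}dT$. The map $T\mapsto RT$ has Jacobian $\prod_iR_{ii}^i$, which gives

$$
\int F(RT)\,\lambda(dT)=\prod_iR_{ii}^{\ell_i-i+1}\int F\,d\lambda .
$$

Integrating (11) with respect to $dU$ and $\lambda(dT)$, we obtain

$$
\int\varphi_{\boldsymbol\ell}\,d\mu_B\cdot\int F\,d\lambda\le0 .
$$

Fubini's theorem applies because of (10) and because $\int|F|\,d\lambda<\infty$ when all $\ell_i<n$. Hence $\int F\,d\lambda\le0$, which by (6) means $E_{P_{\boldsymbol\ell}}[\gamma]\le t$.

For the last claim, let $F(z)=(\gamma(z)-t)L(z)$. By (5), $\int F(zg)\,\pi(dz)\le0$ for all $g\in\mathcal T$. Integrating over $g$ with respect to the left invariant measure $\nu_{\boldsymbol\ell^H}$ gives $\int F\,d\nu_{\boldsymbol\ell^H}\le0$. □

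### 3.2. Proper priors that attain the bounds

We now need a proper prior all of whose images resemble canonical priors, including those images for which the data fall far in the tails. Let $s_1\ge\dots\ge s_N$ be the singular values of $z\in\mathcal T$, let $\Delta_j(z)=s_1\cdots s_j$ with $\Delta_0=1$, and define

$$
\psi(z)=\frac12\sum_{i<j}\log\frac{s_i}{s_j}=\sum_{j=1}^{N-1}\log\Delta_j(z)-\rho\log|z|,\qquad \tau(z)=\max_i|\log s_i| .
$$

For $0<\epsilon\le1/2$, put $\Psi=\psi+\epsilon\tau$. The functions $\Delta_j$ are submultiplicative, so $\psi$ and $\tau$ are subadditive. They are also non-negative and unchanged by inversion. Hence

$$
|\Psi(zg)-\Psi(g)|\le\Psi(z). \tag{12}
$$

For $\mathbf a\in\mathbb R^d$ write $e^{\mathbf a}=\operatorname{diag}(I_p,e^{a_1},\dots,e^{a_d})\in\mathcal T$. Comparison with (7) shows that

$$
\psi(e^{\mathbf a})=\max_{\boldsymbol\ell\in\mathbb L}(\boldsymbol\ell-\boldsymbol\rho)^T\mathbf a,\qquad \tau(e^{\mathbf a})=\|\mathbf a\|_\infty. \tag{13}
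$$

So $\psi$ has the slopes permitted by $\mathbb L$. The next result shows that, after the small correction $\epsilon\tau$, these slopes are steep enough to give a proper prior. For $p=0$ it is a form of Harish-Chandra's estimate of the basic spherical function [11].

**Proposition 5.** *The measure $e^{-\Psi}\nu_{\boldsymbol\rho}$ is finite for every $\epsilon>0$.*

*Proof.* Its density is $e^{-\epsilon\tau}/\prod_{j=1}^N\Delta_j$. It is therefore enough to prove that, for all $m>0$,

$$
\int_{\tau(z)\le m}\frac{dz}{\Delta_1(z)\cdots\Delta_N(z)}\le(2+4m)^{\dim\mathcal T}. \tag{14}
$$

We use induction on $d$. For $d=0$ the group has one element and both sides equal 1.

Let $z'$ be the leading block of $z$ of order $N-1$, with singular values $s'_1\ge\dots\ge s'_{N-1}$, and let $(x_1,\dots,x_N)$ be the last row of $z$. For fixed $z'$, orthogonal transformations of the first $N-1$ rows and columns make $z'$ diagonal. They preserve the singular values of $z$ and Lebesgue measure on the last row.

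Now $\Delta_j(z)$ is at least the absolute value of any minor of order $j$. For $j<N$, take the columns $1,\dots,j$ and either the rows $1,\dots,j$ or the rows $1,\dots,j-1,N$. This gives the first of the relations

$$
\Delta_j(z)\ge\Delta_{j-1}(z')\max(s_j',|x_j|)\quad(j<N),\qquad \Delta_N(z)=\Delta_{N-1}(z')\,x_N .
$$

The integrand for $z$ is thus at most the integrand for $z'$ divided by $x_N\prod_{j<N}\max(s_j',|x_j|)$.

If $\tau(z)\le m$, then $\tau(z')\le m$, because $z'$ and its inverse are blocks of $z$ and $z^{-1}$. Moreover $|x_j|\le e^m$ and $e^{-m}\le x_N\le e^m$. The integral over each of the $N$ entries of the last row is then at most $2+4m$, which proves (14). □

It remains to smooth this density, so that locally it is flat in the off-diagonal entries and log-linear in the logarithms of the diagonal ones. We combine two standard devices: conjugation by a diagonal matrix shrinks the off-diagonal entries, and averaging over a wide box removes curvature.

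**Definition 3.** *Let $\xi_1,\dots,\xi_d$ be independent, with $\xi_i$ uniform on $[-2i/\epsilon,\,-(2i-1)/\epsilon]$, and let $\Phi(z)=E\,\Psi(e^{\boldsymbol\xi}z)$. We denote by $\pi_\epsilon$ the probability distribution proportional to $e^{-\Phi}\nu_{\boldsymbol\rho}$, and by $\mathcal M_\epsilon$ the set of its images under (4).*

By (12) the difference $\Phi-\Psi$ is bounded, so $\pi_\epsilon$ is well defined. The invariant set $\mathcal M_\epsilon$ depends only on $d$, $p$ and $\epsilon$.

**Proposition 6.** *For given $H$ and $K$ there are numbers $\eta_\epsilon$, tending to 0 with $\epsilon$, with the following property. For any data and any posterior $P$ of $\mathcal M_\epsilon$, some canonical posterior $P'$ satisfies*

$$
\big|E_P[\gamma]-E_{P'}[\gamma]\big|\le\eta_\epsilon\qquad\text{whenever }|\gamma|\le1+\operatorname{tr}(S\Sigma^{-1}).
$$

*Proof.* Take standard data. Rotations preserve the likelihood and the set of canonical posteriors, so it suffices to consider the images of $\pi_\epsilon$ under (5). For $z\in\mathcal T$ let $\mathbf a=(\log R_{ii})_i$. The unnormalized posterior densities to be compared are

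$$
q_g(z)=L(z)|z|^{-\rho-1}e^{\Phi(g)-\Phi(zg)},\qquad q_{\boldsymbol\ell}(z)=L(z)|z|^{-\rho-1}e^{-(\boldsymbol\ell-\boldsymbol\rho)^T\mathbf a}.
$$

*Local approximation.* Let $z_\xi=e^{\boldsymbol\xi}ze^{-\boldsymbol\xi}$. We have $\xi_i\le-1/\epsilon$, and $\xi_i-\xi_j\le-1/\epsilon$ for $i>j$. Hence $z_\xi$ has the same diagonal as $z$, while its other entries are multiplied by factors at most $e^{-1/\epsilon}$.

Define $f(\mathbf b)=\Psi(e^{\mathbf b}g)$ and $\bar f(\mathbf b)=Ef(\boldsymbol\xi+\mathbf b)$, so that $\bar f(0)=\Phi(g)$. From $e^{\boldsymbol\xi}zg=(z_\xi e^{-\mathbf a})\,e^{\boldsymbol\xi+\mathbf a}g$ and (12),

$$
|\Phi(zg)-\bar f(\mathbf a)|\le E\,\Psi(z_\xi e^{-\mathbf a}).
$$

By (12) and (13), $f$ is Lipschitz and its gradient lies almost everywhere in the compact convex set

$$
\mathbb L-\boldsymbol\rho+\{\mathbf u:\|\mathbf u\|_1\le\epsilon\}.
$$

The same is then true of $\nabla\bar f(\mathbf b)=E\nabla f(\boldsymbol\xi+\mathbf b)$. Choose $\boldsymbol\ell_g\in\mathbb L$ with $\|\nabla\bar f(0)-(\boldsymbol\ell_g-\boldsymbol\rho)\|_1\le\epsilon$.

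The total variation distance between $\boldsymbol\xi$ and $\boldsymbol\xi+\mathbf b$ is at most $\epsilon\|\mathbf b\|_1$, and $\|\nabla f\|_\infty\le N/2$. Therefore $\|\nabla\bar f(\mathbf b)-\nabla\bar f(0)\|_\infty\le N\epsilon\|\mathbf b\|_1$. Together these bounds give

$$
|\log q_g(z)-\log q_{\boldsymbol\ell_g}(z)|\le\omega_\epsilon(z):=\epsilon\|\mathbf a\|_1+N\epsilon\|\mathbf a\|_1^2+E\,\Psi(z_\xi e^{-\mathbf a}). \tag{15}
$$

The function $\omega_\epsilon$ does not depend on $g$. It tends to zero for each $z$, because $z_\xi e^{-\mathbf a}\to I$ uniformly in $\boldsymbol\xi$, and $\psi+\tau$ is continuous and vanishes at $I$.

*Domination.* If $y\in\mathcal T$ has $|y|=|z|$ and $\|y\|_F\le\|z\|_F$, then

$$
e^{\psi(y)}\le\|z\|_F^{N(N-1)/2}|z|^{-\rho},\qquad e^{\tau(y)}\le(1+\|z\|_F)^{N+1}|z|^{-1}.
$$

Since $\epsilon\le1/2$, it follows that $e^{\Psi(y)}\le(1+\|z\|_F)^{N^2}|z|^{-\rho-1/2}$. This applies to $y=z_\xi$ and to $y=e^{\mathbf a}$. Moreover, $|\Phi(zg)-\Phi(g)|\le E\,\Psi(z_\xi)$ by (12), and $|(\boldsymbol\ell-\boldsymbol\rho)^T\mathbf a|\le\Psi(e^{\mathbf a})$ by (13). So all the $q_g$, and all the $q_{\boldsymbol\ell}$ with $\boldsymbol\ell\in\mathbb L$, are bounded by

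$$
\bar q(z)=(1+\|z\|_F)^{N^2}\prod_iR_{ii}^{\,n-N-1/2}\,\exp\big(-\tfrac12\|R\|_F^2-\tfrac12\operatorname{tr}CDC^T\big).
$$

As $n\ge N$, the function $(1+\|R\|_F^2)\bar q$ is integrable. By (15) and dominated convergence,

$$
\sup_g\int(1+\|R\|_F^2)\,|q_g-q_{\boldsymbol\ell_g}|\,dz\le\int(1+\|R\|_F^2)\,\bar q\,\min(1,\omega_\epsilon)\,dz\longrightarrow0 .
$$

The integrals $\int q_{\boldsymbol\ell}\,dz$ are bounded away from zero on the compact set $\mathbb L$, so the same limit holds for the normalized densities. Since $\|R\|_F^2=\operatorname{tr}\Sigma^{-1}$, the result follows. □

### 3.3. The smallest invariant model

We can now prove the main result.

**Theorem 1.** *Consider the model (2) with $n\ge d+p$.*

1. *Every invariant set $\mathcal M$ satisfies, for every inference $\gamma(\Sigma)$,*
$$
\underline E_{\mathcal M}[\gamma]\le\underline E_*[\gamma]\le\overline E_*[\gamma]\le\overline E_{\mathcal M}[\gamma].
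$$
2. *For every inference $\gamma(W,\Sigma)$, the posterior bounds of $\mathcal M_\epsilon$ converge to the canonical ones as $\epsilon\to0$. Over inferences with $|\gamma|\le1$, the convergence is uniform in $\gamma$ and in the data.*
3. *The canonical model cannot be improved for one inference without a loss for another. That is, if invariant sets $\mathcal M^{(k)}$ satisfy $\limsup_k\overline E_{\mathcal M^{(k)}}[\gamma]\le\overline E_*[\gamma]$ for all inferences $\gamma(W,\Sigma)$, then $\overline E_{\mathcal M^{(k)}}[\gamma]\to\overline E_*[\gamma]$ for all of them.*
4. *Every exponent outside $\mathbb L$ can be avoided. If $\boldsymbol\ell\notin\mathbb L$ and all $\ell_i<n$, some event about $\Sigma$ has a probability under $P_{A,\boldsymbol\ell}$ that exceeds its upper probability under $\mathcal M_\epsilon$, for all small $\epsilon$.*

*Proof.* Point 1 is Proposition 4 applied to $\gamma$ and $-\gamma$.

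Given $\gamma(W,\Sigma)$, let $\bar\gamma(\Sigma)$ be its expectation under the conditional law of $W$ shared by all canonical posteriors. Then $\overline E_*[\bar\gamma-\gamma]=0$, and by point 1 every invariant set satisfies

$$
\overline E_*[\gamma]=\overline E_*[\bar\gamma]\le\overline E_{\mathcal M}[\bar\gamma]\le\overline E_{\mathcal M}[\gamma]+\overline E_{\mathcal M}[\bar\gamma-\gamma].
$$

This proves point 3. For $|\gamma|\le1+\operatorname{tr}(S\Sigma^{-1})$, the same inequality and Proposition 6 give

$$
\overline E_*[\gamma]-2\eta_\epsilon\le\overline E_{\mathcal M_\epsilon}[\gamma]\le\overline E_*[\gamma]+\eta_\epsilon,
$$

which proves point 2.

For point 4 take standard data and let $\tilde{\boldsymbol\ell}=2\boldsymbol\rho-\boldsymbol\ell$, which belongs to $\mathbb L$ exactly when $\boldsymbol\ell$ does. The density of $P_{\boldsymbol\ell}$ with respect to the rotation invariant law $P_{\boldsymbol\ell^J}$ is

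$$
\kappa_{\boldsymbol\ell}\prod_iR_{ii}^{\,d-i-\ell_i}=\kappa_{\boldsymbol\ell}\,|\Sigma|^{p/2}\prod_iR_{ii}^{\,\tilde\ell_i-i+1},
$$

where $\kappa_{\boldsymbol\ell}>0$ is continuous in $\boldsymbol\ell$. For rotation invariant events about $\Sigma$, this density can be replaced by $\kappa_{\boldsymbol\ell}|\Sigma|^{p/2}\varphi_{\tilde{\boldsymbol\ell}}(\Sigma)$. By Proposition 3, for every exponent in $\mathbb L$ the latter is at most $(\max_{\mathbb L}\kappa)\,|I+\Sigma|^{p/2}$. For $\boldsymbol\ell\notin\mathbb L$ it exceeds this bound on a non-empty, open, rotation invariant set. The probability of that set exceeds its canonical upper probability, and point 2 completes the proof. □

Point 1 covers the variances, the correlations, and the kriging weights and variances used to predict a curve at one covariate from its values at the others. If the mean is known ($p=0$), it covers all inferences about the parameters and about future curves.

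For $p\ge1$, the restriction of point 1 to functions of $\Sigma$ is necessary. Consider the priors that fix $W$ at an arbitrary value and draw $\Sigma$ from a member of the set $\mathcal M_\epsilon$ built for $p=0$. They form an invariant set. By point 2, all their posteriors give the trace in (3) a law close to $\chi^2_{nd}$, whereas the canonical model gives all the laws from $\chi^2_{nd}$ to $\chi^2_{nd+pd}$. In agreement with point 3, this gain has a cost: the set learns nothing about $W$.

**Example 1.** Let $d=1$ and $\Sigma=\sigma^2$. Then $\mathbb L=[0,p]$, the canonical priors are $\sigma^{\ell-p-1}dW\,d\sigma$, and a posteriori $S/\sigma^2\sim\chi^2_{n-\ell}$. Invariance therefore forces us to keep every number of degrees of freedom between $n-p$ and $n$, and no other. Let $\hat\mu$ and $\hat k$ be the posterior mean and kernel of the GP with unit amplitude and a flat prior on the coefficients [3, eq. (12)]. The regression function at $x$ then has a Student distribution with $n-\ell$ degrees of freedom, center $\hat\mu(x)$ and squared scale $S\hat k(x,x)/(n-\ell)$.

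### 3.4. Learning and convergence

The canonical model involves all bases of $\mathbb R^d$, but its bounds for the inverse covariance have a closed form.

**Proposition 7.** *Let $M$ be a symmetric matrix and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $S^{-1}M$. Then*

$$
\overline E_*[\operatorname{tr}M\Sigma^{-1}]=n\sum_i\lambda_i+\sum_{i<j}|\lambda_i-\lambda_j|+p\sum_i\max(-\lambda_i,0). \tag{16}
$$

*Proof.* By (6), $E[R^TR]$ is diagonal, with entries

$$
n-\ell_i+d-i=n-\tfrac p2+\big(\tfrac{d+1}2-i\big)-(\ell_i-\rho).
$$

Let $\mathbf b$ be the diagonal of $A^{-1}MA^{-T}$. By (7), the maximum over $\boldsymbol\ell\in\mathbb L$ of the expectation under $P_{A,\boldsymbol\ell}$ is

$$
\big(n-\tfrac p2\big)\sum_ib_i+\frac12\sum_{i<j}(b_i-b_j)+\frac12\sum_{i<j}|b_i-b_j|+\frac p2\sum_i|b_i| .
$$

This is at most the right side of (16) evaluated at $\mathbf b$, which is a symmetric convex function of $\mathbf b$. By Schur's theorem, $\mathbf b$ is an average of permutations of $(\lambda_i)_i$, so (16) is an upper bound. It is attained when $A^{-1}MA^{-T}$ is diagonal with decreasing entries. □

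Thus the model learns for every $n\ge N$, and by Proposition 1 this threshold cannot be lowered. In particular, the posterior expectation of the inverse kriging variance $(\Sigma^{-1})_{aa}$ ranges over

$$
\big[(n-d-p+1)(S^{-1})_{aa},\ \ (n+d-1)(S^{-1})_{aa}\big].
$$

Every invariant set gives an interval containing this one.

To study convergence, let $\mathcal I$ be the supremum over all events of the difference between the upper and the lower canonical posterior probability. It does not depend on the data. Since the conditional law of $W$ is fixed, events about $\Sigma$ give the same supremum. By Theorem 1, $\mathcal I$ is therefore the infimum of the corresponding quantity over all invariant sets.

**Proposition 8.** *With $V=d(d+p-1)^2$,*

$$
1-\exp\Big(-\frac V{64n}\Big)\le\mathcal I\le\sqrt{\frac{3V}{2(n-N+1)}} .
$$

*Hence, when $d$ and $p$ may grow with $n$, $\mathcal I\to0$ if and only if $V/n\to0$.*

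*Proof.* Let $h$ be the Hellinger affinity of $P_{\boldsymbol\ell}$ and $P_{\boldsymbol\ell'}$, where $\boldsymbol\ell,\boldsymbol\ell'\in\mathbb L$. The affinity of $\chi^2_k$ and $\chi^2_{k'}$ is $\Gamma(\frac{k+k'}4)/\sqrt{\Gamma(\frac k2)\Gamma(\frac{k'}2)}$. By (6) and Taylor's theorem,

$$
-\log h=\frac1{32}\sum_i(\ell_i-\ell_i')^2(\log\Gamma)''(\zeta_i),\qquad \frac{n-N+1}2\le\zeta_i\le\frac n2 .
$$

As $1/x\le(\log\Gamma)''(x)\le3/x$ for $x\ge1/2$,

$$
\frac{\|\boldsymbol\ell-\boldsymbol\ell'\|_2^2}{16n}\le-\log h\le\frac{3\|\boldsymbol\ell-\boldsymbol\ell'\|_2^2}{16(n-N+1)} .
$$

The total variation distance lies between $1-h$ and $\sqrt{-2\log h}$. The lower bound follows from

$$
\|\boldsymbol\ell^H-\boldsymbol\ell^J\|_2^2=dp^2+\frac{d(d^2-1)}3\ge\frac V4 .
$$

For the upper bound, compare each rotation of $P_{\boldsymbol\ell}$ with the rotation invariant law $P_{\boldsymbol\ell^J}$, using $\|\boldsymbol\ell-\boldsymbol\ell^J\|_2^2\le V$, and apply the triangle inequality. The last statement follows because $N-1\le V$. □

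For fixed $p$, the number of curves must thus be much larger than $d^3$ before the choice of prior becomes irrelevant for all events.

Observing more covariates can even force more imprecision. Taking $A$ lower triangular shows that every invariant set must allow $S_{11}/\Sigma_{11}\sim\chi^2_k$ for all $k\in[n-d-p+1,\,n]$. This range grows with $d$, although the data at the first covariate stay the same.

## 4. Application: hypothesis test for the equality of two mean functions

Suppose that two groups of curves share an unknown kernel. Then $p=2$, and the difference between the two mean functions at the $d$ covariates is $\boldsymbol\beta=W\mathbf v$ with $\mathbf v=(1,-1)^T$. What follows holds for any $p\ge1$ and $\mathbf v\ne0$. Define

$$
Q(\boldsymbol\beta)=\frac{(\boldsymbol\beta-\hat W\mathbf v)^TS^{-1}(\boldsymbol\beta-\hat W\mathbf v)}{\mathbf v^TD^{-1}\mathbf v},\qquad \Lambda=\frac1{1+Q(0)} .
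$$

As in [3], we ask whether a credible region contains the zero vector. Under a given posterior, the region $\{Q\le q\}$ of probability $1-\alpha$ excludes zero when the event $\mathcal A=\{Q(\boldsymbol\beta)\ge Q(0)\}$ has probability less than $\alpha$. The imprecise test therefore declares a difference if $\overline P(\mathcal A)<\alpha$, declares no difference if $\underline P(\mathcal A)\ge\alpha$, and is undecided otherwise.

**Proposition 9.** *Under the canonical model,*

$$
\overline P(\mathcal A)=P\Big(\operatorname{Beta}\big(\tfrac{n-N+1}2,\tfrac d2\big)\le\Lambda\Big),\qquad \underline P(\mathcal A)=P(Z_1\cdots Z_d\le\Lambda),
$$

*where the $Z_i$ are independent $\operatorname{Beta}(\frac n2-\frac{d-1}4,\frac12)$ variables. The upper probability is the $p$-value of Hotelling's $T^2$ test. No invariant set declares a difference unless the canonical model does.*

*Proof.* Under $P_{A,\boldsymbol\ell}$ we have $Q(\boldsymbol\beta)=\|\mathbf x\|_2^2$, where $R\mathbf x=\mathbf u$ and $\mathbf u\sim\mathcal N(0,I)$ is independent of $R$. Let $V_i=1+x_1^2+\dots+x_i^2$, with $V_0=1$. Given the first $i-1$ rows of $R$ and entries of $\mathbf u$, the variable $R_{ii}x_i=u_i-\sum_{j<i}R_{ij}x_j$ has law $\mathcal N(0,V_{i-1})$ and is independent of $R_{ii}$. The ratios $V_{i-1}/V_i$ are therefore independent $\operatorname{Beta}(\frac{n-\ell_i}2,\frac12)$ variables, and their product is $1/(1+Q(\boldsymbol\beta))$.

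The moments of the Beta distribution and Gauss's integral for the digamma function give, for $s\ge0$,

$$
E\big[(1+Q(\boldsymbol\beta))^{-s}\big]=\exp\Big\{-\int_0^\infty(1-e^{-sx})\,\frac{e^{-nx/2}\sum_ie^{\ell_ix/2}}{x(1+e^{-x/2})}\,dx\Big\}.
$$

So $\log(1+Q(\boldsymbol\beta))$ is infinitely divisible, and its Lévy density depends on $\boldsymbol\ell$ only through $\sum_ie^{\ell_ix/2}$. Increasing a Lévy density on $(0,\infty)$ adds an independent non-negative variable, and hence increases $P(\mathcal A)$.

For every $x>0$, this convex symmetric sum is largest on $\mathbb L$ at $\boldsymbol\ell^H$, which dominates all the points (8). Since $\sum_i\ell_i\ge d(d-1)/2$ on $\mathbb L$, Jensen's inequality shows that it is smallest at the point of $\mathbb L$ with $\ell_i=(d-1)/2$ for all $i$. This gives the lower probability.

At $\boldsymbol\ell^H$ the moments telescope, and the product has law $\operatorname{Beta}(\frac{n-N+1}2,\frac d2)$. This is also the sampling distribution of $\Lambda$ when $\boldsymbol\beta=0$ [14, Ch. 5]. The last claim follows from Proposition 4 with $\boldsymbol\ell=\boldsymbol\ell^H$. □

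The canonical test thus has type I error exactly $\alpha$, whatever the kernel. Among the tests of this form based on invariant sets, it detects a difference most often.

### 4.1. Numerical example

Let $d=1$, $p=2$ and $\alpha=0.05$, and let $t=\sqrt{(n-2)Q(0)}$ be the absolute two-sample Student statistic. The two thresholds are the $0.975$ quantile of the Student law with $n-2$ degrees of freedom, and $\sqrt{(n-2)/n}$ times the same quantile with $n$ degrees of freedom. Table 1 reports the decisions. The region of indecision is fixed by invariance and shrinks as $n$ grows.

| $n$ | No difference | Undecided | Difference |
|---|---|---|---|
| 10 | $t\le1.99$ | $1.99<t\le2.31$ | $t>2.31$ |
| 50 | $t\le1.97$ | $1.97<t\le2.01$ | $t>2.01$ |

Table 1: Decisions of the canonical test for $d=1$ and $\alpha=0.05$.

## 5. Conclusions

We have determined the least posterior imprecision about the covariance that is compatible with affine invariant prior ignorance about both mean and covariance. With respect to the requirements of [2, 3], the resulting model has the following properties.

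- It is invariant, and its inferences are limits of those of invariant sets of proper priors. These sets are vacuous a priori about the size of every mean coefficient, variance and correlation.
- It learns from $n=d+p$ observations. With fewer observations, no invariant set can learn even the sign of a correlation.
- It converges exactly when $d(d+p-1)^2/n\to0$, and no invariant set converges under a weaker condition.
- It is conjugate and requires no elicited constant, because its exponents are exactly those that cannot be avoided.

Our results concern complete ignorance about $\Sigma$, with $K$ known. By Proposition 1, a single curve is not enough to overcome complete ignorance about its kernel, so some structure, such as stationarity or separability, must be assumed in that case. Such assumptions correspond to smaller groups of transformations, and we leave open the determination of their unavoidable imprecision.
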